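# A ROW-BY-ROW ANALYSIS OF SIMULTANEOUS HARD THRESHOLDING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Foucart proved that Simultaneous Hard Thresholding Pursuit converges geometrically to any $s$-row-sparse matrix $X$ from the data $Y=AX$ when the Restricted Isometry Constant of $A$ obeys $\delta_{3s}<1/\sqrt3$. We obtain this theorem, with the same rate and from any $s$-row-sparse starting point, by summing one elementary inequality over the rows. In a separate argument, row-by-row summation also gives exact recovery under the weaker condition $\delta_{3s}<2-\sqrt2$. For $s\ge2$ and arbitrary starting points, this last constant cannot be increased.

***Keywords***— compressive sensing, joint sparsity, hard thresholding pursuit, restricted isometry constants

## 1. INTRODUCTION

Compressive Sensing seeks to reconstruct a vector $\mathbf x\in\mathbb R^N$ with at most $s$ nonzero entries from $\mathbf y=A\mathbf x\in\mathbb R^m$, where $m$ is much smaller than $N$. Guarantees are commonly expressed through the Restricted Isometry Constant $\delta_t$ of $A$, which is the least $\delta\ge0$ for which

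$$\big|\,\|A\mathbf z\|_2^2-\|\mathbf z\|_2^2\,\big|\le\delta\|\mathbf z\|_2^2\qquad\text{for all $t$-sparse }\mathbf z\in\mathbb R^N.$$

Hard Thresholding Pursuit (HTP) repeatedly takes a gradient step, selects the $s$ largest entries, and solves a least-squares problem on the selected indices. Foucart established its success under the condition $\delta_{3s}<1/\sqrt3$, for one vector in [1] and for jointly sparse vectors in [2]. The same argument has been carried over to hierarchical sparsity [5]. Zhao and Luo [6] reached $\delta_{3s}<(\sqrt5-1)/2$ for Iterative Hard Thresholding, but recorded $1/\sqrt3$ as the best bound on $\delta_{3s}$ for HTP. We know of no later improvement.

The proof in [1, 2] has two stages. The first bounds the error on the selected indices, using orthogonality and the Cauchy–Schwarz inequality. The second bounds the part of the signal that was not selected. It cancels the indices common to the true and selected supports, estimates the two set differences separately, applies the triangle inequality, and recombines the pieces over the symmetric difference. The shortest version we know is [3, Theorem 6.18]. It shortens the first stage by substituting the normal equations directly, an idea we borrow, and it retains the second stage.

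Our proof uses the same basic properties of the algorithm, but needs neither intermediate estimate. It adds up a single inequality between rows, which rests on $|a+b|^2\le2|a|^2+2|b|^2$.

## 2. ROW-SPARSE RECOVERY

We write $M_{(i)}$ for the $i$th row of a matrix $M$ and $|\cdot|$ for the Euclidean norm of a row, so that $\|M\|_F^2=\sum_i|M_{(i)}|^2$. The indices of the nonzero rows form the set $\operatorname{supp}(M)$, and $M$ is $s$-row-sparse if there are at most $s$ of them. For an index set $\Omega$, the matrix $M_{(\Omega)}$ is $M$ with its rows outside $\Omega$ set to zero, $A_\Omega$ consists of the columns of $A$ indexed by $\Omega$, and $\mathbf 1_\Omega$ is the indicator function of $\Omega$.

Given $Y\in\mathbb R^{m\times K}$ and an $s$-row-sparse $X^{[0]}\in\mathbb R^{N\times K}$, the Simultaneous Hard Thresholding Pursuit (SHTP) of [2] forms

$$V^{[n]}:=X^{[n]}+A^\top(Y-AX^{[n]})$$

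and then sets

$$S^{[n+1]}=\big\{\text{indices of $s$ rows of $V^{[n]}$ of largest norm}\big\},\tag{SHTP$_1$}$$

$$X^{[n+1]}=\operatorname{argmin}\big\{\|Y-AZ\|_F:\ \operatorname{supp}(Z)\subseteq S^{[n+1]}\big\}.\tag{SHTP$_2$}$$

Ties may be broken arbitrarily. HTP is the case $K=1$. The following is the main result of [2].

**Theorem 1** ([2, Theorem 2]). *Let $A\in\mathbb R^{m\times N}$ have $\delta_{3s}<1/\sqrt3$, let $X,X^{[0]}\in\mathbb R^{N\times K}$ be $s$-row-sparse, and let $Y=AX$. For all $n\ge0$, the SHTP iterates obey*

$$\|X^{[n]}-X\|_F\le\rho^n\,\|X^{[0]}-X\|_F,\qquad \rho:=\sqrt{\frac{2\delta_{3s}^2}{1-\delta_{2s}^2}}<1 .$$

Section 3 contains the entire proof. Working row by row also makes it easy to take the change in the residual into account. This moves the threshold from $1/\sqrt3\approx0.5774$ to its optimal value $2-\sqrt2\approx0.5858$.

**Theorem 2.** *Let $A\in\mathbb R^{m\times N}$ have $\delta_{3s}<2-\sqrt2$, let $X,X^{[0]}\in\mathbb R^{N\times K}$ be $s$-row-sparse, and let $Y=AX$. Then $X^{[n]}=X$ for all large enough $n$.*

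*Conversely, for all $s\ge2$, $K\ge1$, and $\delta\in(2-\sqrt2,1)$, there are a matrix $A$ with $\delta_{3s}=\delta$ and $s$-row-sparse matrices $X,X^{[0]}$ for which the iterates alternate between two matrices different from $X$.*

Theorem 2 is proved in Section 4 and plays no role in the proof of Theorem 1. Its converse part uses a nonzero $X^{[0]}$, and we do not claim optimality for the particular choice $X^{[0]}=0$.

## 3. PROOF OF THEOREM 1

We begin with the usual estimate for a gradient step. If $\Omega\supseteq\operatorname{supp}(X^{[n]}-X)$ has at most $t$ elements, then

$$\sum_{i\in\Omega}\big|V^{[n]}_{(i)}-X_{(i)}\big|^2\le\delta_t^2\,\|X^{[n]}-X\|_F^2.\tag{1}$$

Indeed, $V^{[n]}-X=(I-A^\top A)(X^{[n]}-X)$, so on $\Omega$ each column of $X^{[n]}-X$ is multiplied by $I-A_\Omega^\top A_\Omega$. This symmetric matrix has its eigenvalues in $[-\delta_t,\delta_t]$ by the definition of $\delta_t$.

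Fix $n\ge0$ and put $S:=\operatorname{supp}(X)$ and $T:=S^{[n+1]}$. Let $x_i,z_i,v_i,w_i$ be the $i$th rows of $X$, $X^{[n+1]}$, $V^{[n]}$, $V^{[n+1]}$, respectively. Every $i\in S\cup T$ satisfies

$$|z_i-x_i|^2\le|w_i-x_i|^2+2|v_i-x_i|^2+2\big(\mathbf 1_S(i)-\mathbf 1_T(i)\big)|v_i|^2.\tag{2}$$

There are two cases.

- If $i\in T$, then $z_i=w_i$, because the normal equations for (SHTP$_2$) say that $A^\top(Y-AX^{[n+1]})$ vanishes on $T$. The last term of (2) is zero unless $i\notin S$, in which case $x_i=0$ and it cancels the preceding term.
- If $i\in S\setminus T$, then $z_i=0$, and $|x_i|^2\le2|v_i-x_i|^2+2|v_i|^2$.

Now sum (2) over $S\cup T$. The last terms have a nonpositive sum, since $T$ indexes the $s$ largest $|v_i|$ and $\operatorname{card}(S)\le s$. Applying (1) to the $w_i$ on $S\cup T$ and to the $v_i$ on $S\cup T\cup\operatorname{supp}(X^{[n]})$, we get

$$\|X^{[n+1]}-X\|_F^2\le\delta_{2s}^2\,\|X^{[n+1]}-X\|_F^2+2\delta_{3s}^2\,\|X^{[n]}-X\|_F^2 .$$

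This says that $\|X^{[n+1]}-X\|_F\le\rho\,\|X^{[n]}-X\|_F$, and $\rho<1$ because $\delta_{2s}^2+2\delta_{3s}^2\le3\delta_{3s}^2<1$. $\square$

## 4. PROOF OF THEOREM 2

*Recovery.* Set $d:=2-\sqrt2$ and

$$L:=1+d,\qquad\kappa:=1-d^2,\qquad\beta:=\kappa(1-d)=13-9\sqrt2,\qquad\nu:=\frac{d(1-d)}2=\frac{3\sqrt2-4}{2}.$$

With $S=\operatorname{supp}(X)$, we shall show that the nonnegative quantities

$$\Phi_n:=\beta\,\|X_{(S\setminus S^{[n]})}\|_F^2+\nu\,\|Y-AX^{[n]}\|_F^2,\qquad n\ge1,$$

satisfy

$$\Phi_n-\Phi_{n+1}-(d^2-\delta_{3s}^2)\,\|X^{[n]}-X\|_F^2\ge0.\tag{3}$$

Summing (3) over $n$ then gives $X^{[n]}\to X$. Since $\delta_s<1$, the iterate $X^{[n]}$ is determined by $S^{[n]}$ for $n\ge1$. The iterates therefore take finitely many values, and eventually equal $X$. Inequality (3) also shows that the usual stopping rule $S^{[n+1]}=S^{[n]}$ can be met, for $n\ge1$, only when $X^{[n]}=X$.

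To prove (3), fix $n\ge1$ and keep the notation $T,x_i,v_i$ of Section 3. Put $V:=V^{[n]}$, $R:=S^{[n]}$, and $\Omega:=R\cup S\cup T$. The normal equations give

$$X^{[n]}=V_{(R)},\qquad A^\top(Y-AX^{[n]})=V-V_{(R)}.$$

We bound the new residual in terms of the entering and leaving indices, by a standard descent argument (compare [4]). Let $D:=L^{-1}V_{(T\setminus R)}-V_{(R\setminus T)}$. Then $X^{[n]}+D$ is supported on $T$, and $\|AD\|_F^2\le L\|D\|_F^2$ because the columns of $D$ are $2s$-sparse. By (SHTP$_2$) and expansion of the square,

$$\begin{aligned}\|Y-AX^{[n+1]}\|_F^2&\le\|Y-AX^{[n]}-AD\|_F^2\\&\le\|Y-AX^{[n]}\|_F^2-L^{-1}\|V_{(T\setminus R)}\|_F^2+L\|V_{(R\setminus T)}\|_F^2.\end{aligned}$$

This bound, the estimate (1), and (SHTP$_1$) yield, respectively,

$$\begin{aligned}
\Phi_n-\Phi_{n+1}&\ge\sum_{i\in T\setminus R}\Big(\beta|x_i|^2+\frac\nu L|v_i|^2\Big)-\sum_{i\in R\setminus T}\Big(\beta|x_i|^2+\nu L|v_i|^2\Big),\\
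-(d^2-\delta_{3s}^2)\|X^{[n]}-X\|_F^2&\ge\kappa\sum_{i\in R}|v_i-x_i|^2+\sum_{i\in\Omega\setminus R}\big(|v_i-x_i|^2-d^2|x_i|^2\big),\\
0&\ge\kappa\sum_{i\in\Omega\setminus T}|v_i|^2-\kappa\sum_{i\in\Omega\setminus S}|v_i|^2.
\end{aligned}$$

Adding them shows that the left-hand side of (3) is at least $\sum_{i\in\Omega}q_i$, where

$$q_i:=a|v_i-x_i|^2+b|v_i|^2-c|x_i|^2-\kappa\,\mathbf 1_{\Omega\setminus S}(i)\,|v_i|^2$$

and the coefficients depend on the position of $i$ as follows.

| position of $i$ | $a$ | $b$ | $c$ | $ab/(a+b)$ |
|---|---|---|---|---|
| $R\cap T$ | $\kappa$ | $0$ | $0$ | $0$ |
| $T\setminus R$ | $1$ | $\nu/L$ | $d^2-\beta=5\sqrt2-7$ | $\nu/(\nu+L)=5\sqrt2-7$ |
| $R\setminus T$ | $\kappa$ | $\kappa-\nu L=\kappa/\sqrt2$ | $\beta$ | $\kappa(\sqrt2-1)=\beta$ |
| $\Omega\setminus(R\cup T)$ | $1$ | $\kappa$ | $d^2<0.35$ | $\kappa/(1+\kappa)>0.39$ |

In all four cases, $a\ge\kappa$, $b\ge0$, and $c\le ab/(a+b)$. If $i\notin S$, then $x_i=0$ and $q_i=(a+b-\kappa)|v_i|^2\ge0$. If $i\in S$, then

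$$q_i\ge a|v_i-x_i|^2+b|v_i|^2-\frac{ab}{a+b}|x_i|^2=\frac{|(a+b)v_i-ax_i|^2}{a+b}\ge0.$$

This proves (3).

*Optimality.* Take first $s=2$ and $K=1$. Let $\mathbf u:=(1,1,-\sqrt2)^\top$, and let $A\in\mathbb R^{3\times3}$ satisfy

$$A^\top A=(1+\delta)I-\frac\delta2\,\mathbf u\mathbf u^\top.$$

This matrix has eigenvalues $1+\delta,\,1+\delta,\,1-\delta$, so $\delta_{3s}=\delta$. With $\lambda:=\delta/(2-\delta)\in(\sqrt2-1,1)$, choose

$$X:=(1,1,0)^\top,\qquad X^{[0]}:=(0,\,1-\lambda,\,\sqrt2\lambda)^\top.$$

From $\frac\delta2(1+3\lambda)=(1+\delta)\lambda$, we find

$$A^\top A(X-X^{[0]})=\big((1+\delta)(1-\lambda),\,0,\,0\big)^\top.$$

Hence $X^{[0]}$ is the least-squares solution on $\{2,3\}$, and

$$V^{[0]}=\big((1+\delta)(1-\lambda),\,1-\lambda,\,\sqrt2\lambda\big)^\top.$$

Because $\lambda>\sqrt2-1$, the second entry is strictly the smallest, so $S^{[1]}=\{1,3\}$. Exchanging the first two coordinates preserves both $A^\top A$ and $X$. It follows that $X^{[1]}=(1-\lambda,0,\sqrt2\lambda)^\top$ and $X^{[2]}=X^{[0]}$.

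For $s>2$, replace $A$ by $\operatorname{diag}(A,I_{s-2})$ and append $s-2$ ones to $X$ and $X^{[0]}$. For $K>1$, append zero columns to $X$ and $X^{[0]}$. The system can also be made underdetermined: add a further diagonal block $B$ with more columns than rows and $\delta_{3s}(B)\le\delta$, and extend $X$ and $X^{[0]}$ by zero rows. None of these changes affects the cycle or the value of $\delta_{3s}$. $\square$
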